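# Many Tasks Make Gradient Flow Robust to Neuron Failure: A Phase Transition for Cognitive Reserve

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that multitask training can make a nonlinear network robust to the loss of its neurons, at no cost in accuracy. We train both layers of a wide two-layer network by gradient flow on $T$ random sparse parities of $d$ bits, and stop at a fixed error. If $T\le d^{1-\delta}$, almost every task is stored in a single neuron. If $T\ge d^{1+\delta}$, every task is spread over the whole network, and the error is asymptotically unchanged when almost all neurons are deleted at random. The hidden layer, initialization and stopping rule are the same in both cases. The separation also holds for weight deletions, weight noise and targeted damage. This establishes, for a nonlinear trained network, the connection between multitasking and structural robustness proposed by Daras, Raoof, Gkalitsiou and Dimakis.

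## 1 Introduction

People who speak two languages appear to show symptoms of dementia later than people who speak one [2]. The ability to keep functioning while neurons are lost is called cognitive reserve. Daras, Raoof, Gkalitsiou and Dimakis [1] observed something similar in artificial networks: models trained on more tasks degraded more slowly when their weights were damaged. They analyzed additive noise in a linear model solved by SVD, and asked what gradient descent does in the nonlinear case.

The linear analysis also leaves a more basic question open. There, noise of variance $\nu^2$ raises the error by $R(T)\nu^2$, and the *robustness slope* $R(T)$ falls as tasks are added. But for unit task vectors and inputs uniform on the unit sphere, the noiseless error of the SVD solution is exactly $(1-R(T))/d$. The noisy error is therefore
$$\frac1d+R(T)\Big(\nu^2-\frac1d\Big).$$
A smaller slope is the same thing as a worse fit, and two models cross over exactly where both are as bad as predicting zero. Can multitasking make one of two *equally accurate* networks more robust than the other?

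**Our Contributions:** We show that it can, and we determine how many tasks are needed in a nonlinear model. At a fixed noiseless error, the robustness slope of a network of width $m$ trained on $k$-bit parities is at least a constant for $T\le d^{1-\delta}$. It is $\Theta(d^k/m)$ for $T\ge d^{1+\delta}$. The gain is thus an arbitrarily large power of $d$, and the threshold is $T=d^{1+o(1)}$. Training uses no dropout, noise or weight decay, so the effect is an implicit bias of gradient flow. Like the theory in [1], our analysis uses the population loss.

## 2 Theoretical Analysis

**Building intuition.** Consider the single task $x_1x_2$. A random unit weight vector has two relevant coordinates, each of size about $d^{-1/2}$. Starting from a zero output weight, the neuron needs time about $\sqrt d$ to turn toward the task. Once it has turned, it grows exponentially and fits the task in logarithmic time. The luckiest neuron therefore finishes before the second luckiest has turned, and then the gradient vanishes.

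Now take $T$ such tasks. Each pulls on the neuron's output weights with force about $1/d$, so the total force is $\sqrt T/d$. This total is nearly the same for all neurons, and it makes them all grow at that rate without turning.

The two processes race. Specialization takes time $\sqrt d$, and collective growth takes time $d/\sqrt T$. Collective growth wins when $T\gg d$.

**Analysis.** Fix $k\ge2$, and let $d$ be a multiple of $k$. The input $x$ is uniform on $\{\pm1\}^d$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. Our tasks are a version of multitask sparse parity [3] with one head per task.

**Definition 2.1 (Tasks).** Cut a uniformly random ordering of $[d]$ into blocks of size $k$. Repeat with independent orderings, and let $S_1,\dots,S_T$ be the first $T$ blocks. Task $t$ is $\chi_t(x)=\prod_{i\in S_t}x_i$.

Tasks with different blocks are orthogonal functions. A block that is drawn twice counts as two tasks.

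**Definition 2.2 (Network).** Let $\sigma$ be smooth, with bounded derivatives of orders $k,\dots,k+3$, and with
$$\sigma^{(k)}(0)=1,\qquad \sup|\sigma^{(k+2)}|\le \tfrac12 .$$
Let $\Pi$ remove the Fourier components of degree less than $k$, and put $\phi(\theta)=\Pi\,\sigma(\theta\cdot x)$. Neuron $j\in[m]$ has input weights $w_j\in\mathbb R^d$ and output weights $a_j\in\mathbb R^T$. The output for task $t$ is
$$f_t=\sum_{j=1}^m a_{jt}\,\rho_j\,\phi(\theta_j),\qquad \rho_j=|w_j|,\quad \theta_j=w_j/\rho_j .$$

Each unit is homogeneous in $w_j$, as a ReLU is. Similar normalizations are used in [4, 5, 6]. For $k=2$, the projection $\Pi$ amounts to an affine skip connection kept at its least-squares optimum.

The conditions hold for $\sigma(z)=z^k/k!$, and for the softplus $4\log(1+e^z)$ when $k=2$. Any activation with the stated bounded derivatives and $\sigma^{(k)}(0)\neq0$ satisfies them after its input and output are rescaled.

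**Definition 2.3 (Training).** Start from $a_j=0$ and independent $w_j$, uniform on the sphere of radius $\alpha$. Run gradient flow on $\frac12\sum_t\|f_t-\chi_t\|^2$ in all parameters. Stop when
$$\overline{\mathrm{MSE}}=\frac1T\sum_t\|f_t-\chi_t\|^2$$
first equals $\varepsilon$.

Averaging the training loss over tasks instead of summing it only rescales time, and gives the same trained network.

**Proposition 2.4 (Mean Squared Error for Neuron Deletions).** *Delete each neuron independently with probability $p<1$, and multiply the outputs by $1/(1-p)$. The expected $\overline{\mathrm{MSE}}$ is*
$$\varepsilon+\frac{p}{1-p}\,R(T),\qquad R(T)=\frac1T\sum_tR_t,\qquad R_t=\sum_j a_{jt}^2\rho_j^2\|\phi(\theta_j)\|^2 .$$

This is the bias–variance decomposition, since the neurons receive independent multipliers with mean $1$ and variance $p/(1-p)$. Following [1], we call $R(T)$ the robustness slope. We can now state the main result.

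**Theorem 2.5 (Phase Transition).** *Fix $k$, $\sigma$, $\varepsilon\in(0,1)$, $\delta\in(0,\frac12]$ and $A\ge13k$. Let $B$ be any sufficiently large constant, and set $m=\lceil d^B\rceil$ and $m\alpha^2=d^{-A}$. In each case below, with probability $1-o(1)$ as $d\to\infty$, training stops in finite time and the trained network has the stated properties.*

*(a) **Few tasks.** Let $1\le T\le d^{1-\delta}$. For all but $o(T)$ tasks $t$ there is a neuron $j(t)$ with $\sum_{j\ne j(t)}|a_{jt}|\rho_j=o(1)$. Moreover,*
$$R(T)\ge(1-\sqrt\varepsilon)^2-o(1).$$

*(b) **Many tasks.** Let $d^{1+\delta}\le T\le d^k$. All the norms $\rho_j$ agree up to a factor $1+o(1)$. Every task has error $\varepsilon+o(1)$ and*
$$R_t=\Theta(d^k/m).$$

**Remark 2.6.** Trained alone, the task $\chi_1$ lives in one neuron. Trained alongside $d^{1+\delta}$ others, it keeps its accuracy when only a random fraction $m^{-1/2}$ of the neurons survives.

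**Connection with $\ell_2$ regularization.** In [1], robustness comes from shrinking the task heads. The mechanism here is different. The proof of (b) gives $\sum_ja_{jt}^2=\Theta(d^{k/2}/\sqrt T)$, which diverges when $T=o(d^k)$. The heads are large, and the network is robust because they are spread out.

We consider three further kinds of damage. *Weight deletion* sets each coordinate of each $\theta_j$ to zero independently with probability $p$. *Weight noise* adds independent $\mathcal N(0,\nu^2/d)$ variables to these coordinates. Both leave the gains $\rho_j$ fixed. *Targeted deletion* removes neurons chosen by an adversary.

**Corollary 2.7.** *Fix $p,\nu,\beta\in(0,1)$. In the setting of Theorem 2.5, with probability $1-o(1)$ the expected $\overline{\mathrm{MSE}}$ after damage is as follows, up to $o(1)$.*

| Damage | Few tasks | Many tasks |
|---|---|---|
| Neuron deletion | at least $p$ | $\varepsilon$ |
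| Weight deletion | at least $p$ | $\varepsilon$ |
| Weight noise | at least $c\nu^2$ | $\varepsilon$ |
| Targeted deletion | $1$, for some set of $T$ neurons | at most $(\sqrt\varepsilon+C\sqrt\beta)^2$, for every set of $\beta m$ neurons |

*In the first three rows the outputs are multiplied by a constant. The lower bounds hold for every constant, and the value $\varepsilon$ is attained for a suitable one. The constant $c>0$ is absolute, and $C$ does not depend on $\beta$.*

## 3 Related Work

**Multitask Learning.** The closest work is [1]. Mao et al. [11] connect multitasking to robustness against input perturbations. Nakhleh, Shenouda and Nowak [10] show that minimizers of a weight-decay objective with many tasks resemble kernel regression. Part (b) agrees with that picture, since the neurons barely turn. Their results concern minimizers and do not address training dynamics or damage.

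**Dropout Stability.** Shevchenko and Mondelli [9] prove that wide mean-field networks tolerate neuron deletion, with bounds that deteriorate with the training time. Part (a) gives a setting in which no large polynomial width provides this stability. Part (b) shows that adding tasks restores it.

**Training Dynamics.** The idea that the luckiest neuron learns a component and removes it from the loss appears in Ge et al. [4]. Ren et al. [5] prove that one neuron learns each of $d^c$ orthogonal components of a single output, for a small constant $c$. Part (a) adapts this mechanism to separate heads, nearly $d$ tasks and large polynomial widths. Nguyen, Bair and Kolter [12] prove a related localization result for three attention heads.

For part (b) we borrow two devices. Sign symmetry is used by Li, Ma and Zhang [7], and comparison with a finite symmetrized network is due to Zhou et al. [6]. Splitting the coupling error into a local Hessian and a positive semidefinite interaction follows Glasgow, Wu and Bruna [8]. The new step shows that mixing in the task hypergraph keeps every coordinate of every neuron's direction close to its initial value.

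**Distributed Representations.** Neurons that serve many features have been explained by a shortage of width [13], or by accidents of initialization [14]. Here width is plentiful, and the number of tasks decides whether the representation is local or distributed.

## 4 Conclusions

Multitask gradient flow can create structural robustness in a nonlinear network at a fixed accuracy. In our model this happens at $T=d^{1+o(1)}$, where collective growth overtakes specialization. It would be interesting to describe the transition window, and to find out whether the many skills that make up a language play the role of our tasks.

## A Proofs

### A.1 Preliminaries

Constants $c,C$, and those in $O(\cdot)$, may depend on $k,\sigma,\varepsilon,\delta,A$, but **not on $B$**. The notation $\tilde O$ hides powers of $\log m$. We always take $B$ large and then $d$ large. We write $\theta^S=\prod_{i\in S}\theta_i$, and $Z$ is a standard Gaussian. A dot denotes the derivative in the training time $\tau$.

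We use two standard results.

- **Normal approximation [15].** If $W_i$ are independent and centered with total variance $1$, then $|\mathbb Eg(\sum W_i)-\mathbb Eg(Z)|\le C\,\mathrm{Lip}(g)\sum\mathbb E|W_i|^3$.
- **Matrix Hoeffding [16].** A sum of $n$ independent centered $d\times d$ matrices, each of norm at most $K$, has norm at least $y$ with probability at most $2d\,e^{-y^2/(8nK^2)}$.

**Lemma A.1.** *For $|S|=k$, the Fourier coefficient of $\phi(\theta)$ at $S$ is $\theta^S\psi_S(\theta)$. The function $\psi_S$ is even in each coordinate and has bounded gradient and Hessian. It satisfies*
$$|\psi_S-1|\le\tfrac14|\theta|^2,\qquad \partial_i\psi_S=\theta_i\psi_{S,i},\qquad |\psi_{S,i}|\le\begin{cases}1/2,& i\notin S,\\ 1/6,& i\in S.\end{cases}$$
*Put $\psi_0=\mathbb E\sigma^{(k)}(Z)\in[\frac34,\frac54]$. For unit $\theta$ and $i\notin S$,*
$$\psi_S=\psi_0+O(|\theta|_\infty),\qquad \psi_{S,i}=\mathbb E\sigma^{(k+2)}(Z)+O(|\theta|_\infty).$$

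*Proof.* For a random sign $x$ and $U$ uniform on $[-1,1]$,
$$\mathbb E[x\,g(\theta x)]=\theta\,\mathbb Eg'(\theta U),\qquad \mathbb E[U g(\theta U)]=\theta\,\mathbb E\big[\tfrac{1-U^2}{2}\,g'(\theta U)\big].$$
Applying the first identity $k$ times gives $\psi_S=\mathbb E\sigma^{(k)}(\theta\cdot X)$. Here $X_i$ is uniform on $[-1,1]$ for $i\in S$ and is a random sign otherwise. Taylor's theorem bounds $\psi_S-1$. The two identities give the claims about $\partial_i\psi_S$, since $\mathbb E\frac{1-U^2}2=\frac13$. Normal approximation gives the last line. ∎

Write $v_j=(a_j,w_j)$ and $\Psi(v)=(a_t\rho\,\phi(\theta))_{t\le T}$, so that $f=\sum_j\Psi(v_j)$. With the residual $E=\chi-f$, the flow is
$$\dot v_j=D\Psi(v_j)^*E,\qquad \|E\|\le\sqrt T.$$
The derivatives of $\sigma$ that we use grow at most polynomially, and $\theta\cdot x$ has bounded moments. Hence
$$\|D^n\Psi(v)\|\le C\rho^{2-n}\qquad (n\le3,\ |a|\le2\rho).\tag{1}$$
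By homogeneity, $\rho_j^2-|a_j|^2=\alpha^2$ is conserved. So the flow exists for all time, and $b_j=a_j/\rho_j$ has norm less than $1$. Put $\mu=\sum_j\rho_j^2$. We drop the index $j$ when discussing one neuron.

Abbreviate $\psi_t=\psi_{S_t}$ and $\phi_t(\theta)=\theta^{S_t}\psi_t(\theta)$, and set
$$F_t=\langle f_t,\chi_t\rangle=\sum_ja_{jt}\rho_j\phi_t(\theta_j),\qquad r_t=1-F_t .$$
Let $P$ be the orthogonal projection that removes the $\chi_t$ component from each output $t$. With $f^{\rm off}=Pf$ we have $E=(r_t\chi_t)_t-f^{\rm off}$.

Put $h_t=r_tb_t\phi_t(\theta)$ and $h=\sum_th_t$. If $f^{\rm off}$ is dropped from the residual, each neuron obeys
$$\frac{\dot\rho}\rho=h,\qquad \dot b_t=r_t\phi_t-hb_t,\qquad \dot\theta_i=\sum_{t:\,i\in S_t}r_tb_t\psi_t\,\theta^{S_t\setminus i}-\theta_i\sum_tc_{ti}h_t,\tag{2}$$
where
$$c_{ti}=k+\frac{\sum_l\theta_l^2\psi_{t,l}-\psi_{t,i}}{\psi_t}\in\Big[\frac23,\ k+\frac43\Big].$$
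The true flow obeys (2) with additive errors $O(\|f^{\rm off}\|)$.

### A.2 Proof of Theorem 2.5(a)

Here the blocks $S_t$ are disjoint. Set
$$u=\sqrt{\log m/d},\qquad U=u^{1-k},\qquad L=\log^3m,\qquad \zeta=d^{-2k}.$$

**Step 1: The initialization.** Write $\theta_j(0)=G_j/|G_j|$, with $G_j$ standard Gaussian. For $z\in\mathbb R^k$ define
$$\mathcal T(z)=\frac1{\psi_0}\int_0^\infty\prod_{i=1}^k(z_i^2+y^2)^{-1/2}\,dy,\qquad \tau_{jt}=U\,\mathcal T\big(G_j|_{S_t}/\sqrt{\log m}\big),\qquad \tau_t=\min_j\tau_{jt}.$$
The function $\mathcal T$ is homogeneous of degree $1-k$. Let $\mathcal T_*\in(0,\infty)$ be its minimum on the sphere $|z|=\sqrt2$.

Choose $c_0>0$ so small that $\frac54(2c_0)^k\cdot2\mathcal T_*<c_0/2$, and that $\mathcal T(z)>2\mathcal T_*$ whenever $|z|_\infty\le c_0$. Then choose $\lambda\in(1,2)$ with $\lambda^{-2/(k-1)}>1-c_0^2/4$.

Neuron $j$ *contends* for task $t$ if $\tau_{jt}\le\lambda\mathcal T_*U$. Task $t$ is *clean* if the second smallest $\tau_{jt}$ is at least $(1+\log^{-2}m)\tau_t$. We follow the flow up to the horizon $\tau_H=\lambda^{2/3}\mathcal T_*U$.

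**Lemma A.2.** *With probability $1-o(1)$:*

1. *All $|G_{ji}|\le2\sqrt{\log m}$, and all $|G_j|=\sqrt d\,(1+\tilde O(d^{-1/2}))$.*
2. *If $j$ contends for $t$, then $|G_{ji}|\le c_0\sqrt{\log m}$ for all $i\notin S_t$. In particular, $j$ contends for no other task.*
3. *Every task has $cU\le\tau_t\le\lambda^{1/3}\mathcal T_*U$.*
4. *All but $o(T)$ tasks are clean.*

*Proof.* Item 1 follows from Gaussian tail bounds, and it implies the lower bound in item 3.

A contender has $\big|G_j|_{S_t}\big|^2\ge2\lambda^{-2/(k-1)}\log m$. By independence, the expected number of violations of item 2 is at most
$$mT\cdot m^{-1+c_0^2/4+o(1)}\cdot2d\,m^{-c_0^2/2}=o(1).$$

The set $\{\mathcal T\le\lambda^{1/3}\mathcal T_*\}$ contains a fixed closed ball inside $\{|z|<\sqrt2\}$. So each neuron satisfies the upper bound in item 3 with probability at least $m^{-1+c}$. Item 3 therefore fails with probability at most $Te^{-m^c}$.

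For item 4, let $Q$ be the distribution function of $\tau_{jt}$, which is continuous, and let $g=\log^{-2}m$. Given that the second smallest value is $y$, the task is clean with probability $Q(y/(1+g))/Q(y)$. The event in the numerator is the dilate of the event in the denominator by $(1+g)^{1/(k-1)}$. On the ball of squared radius $10\log m$, this dilation changes the Gaussian density by a factor $1-o(1)$. The complement of that ball has probability at most $m^{-4}$, while $Q(y)\ge m^{-2}$ with probability $1-o(1)$. So each task is clean with probability $1-o(1)$, and Markov's inequality finishes the proof. ∎

**Step 2: Leakage between tasks.** A neuron *escapes* at the first time that some $|b_t|$ equals $Lu$. We then say that it escapes *through* $t$. Until that time $|b|^2\le TL^2u^2=o(1)$, so $|v|^2\le2\alpha^2$.

For a neuron that has escaped through $t$, let $v^\perp$ be $v$ with $a_t$ and $w|_{S_t}$ set to zero. Define $\ell_j^2=2\alpha^2$ before escape and $\ell_j^2=|v_j^\perp|^2$ afterwards. The *leakage* $\ell^2=\sum_j\ell_j^2$ starts at $2d^{-A}$, and it is continuous apart from downward jumps.

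We work on the largest initial interval of $[0,\tau_H]$ on which $\ell^2\le d^{1-A}$. Step 5 shows that this is all of $[0,\tau_H]$.

Since $\frac{d}{d\tau}\sum_ja_{jt}^2=2\langle\chi_t-f_t,f_t\rangle\le\frac12$, we have $\mu\le d^k$ up to the horizon.

If $v^\perp=0$, then $\sigma(\theta\cdot x)$ depends only on the $k$ bits in $S_t$. Thus $\phi(\theta)$ is a multiple of $\chi_t$, and $P\Psi(v)=0$. It follows that every escaped neuron satisfies
$$P\Psi(v_j)=P\,D\Psi(v_j)v_j^\perp+O(\ell_j^2).\tag{3}$$
Indeed, this is Taylor's theorem and (1) when $\ell_j\le\rho_j/2$. Otherwise both terms are $O(\rho_j^2)=O(\ell_j^2)$. An unescaped neuron has $\|\Psi(v_j)\|=O(\ell_j^2)$. By Cauchy–Schwarz,
$$\|f^{\rm off}\|\le C\sqrt\mu\,\ell\le\zeta,\qquad \sum_{j\text{ not escaped through }t}|a_{jt}|\rho_j\le\sqrt\mu\,\ell\le\zeta.\tag{4}$$

For $t\ne t'$, at least one of $|a_{jt}|$ and $|a_{jt'}|$ is at most $\ell_j$. Hence
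$$|\langle\nabla F_t,\nabla F_{t'}\rangle|\le C\sum_j|a_{jt}a_{jt'}|\le C\sqrt\mu\,\ell .$$
Together with (4), this gives
$$\dot r_t=-K_tr_t+O(d^{2k}\ell),\qquad K_t=|\nabla F_t|^2\ge\sum_j\rho_j^2\phi_t(\theta_j)^2 .$$
Let $\hat r_t=\exp(-\int_0^\tau K_t)$, which is nonincreasing and lies in $(0,1]$. Since $A\ge13k$, we have $\sum_t|r_t-\hat r_t|=O(\zeta)$.

So (2) holds with $\hat r_t$ in place of $r_t$, up to errors $O(\zeta)$. We use this form of (2), and of $h_t$, in Steps 3 and 4. We call $s_t(\tau)=\int_0^\tau\hat r_t\le\tau$ the *clock* of task $t$.

**Step 3: Before escape.** Consider an unescaped neuron with $|\theta|_\infty\le3Lu$. Then $\sum_t|h_t|\le CT(Lu)^{k+1}$ and $\psi_t=\psi_0+O(Lu)$. For each $t$, the vector $y=(b_t,\theta|_{S_t})/u\in\mathbb R^{k+1}$ satisfies
$$U\dot y=\hat r_t\psi_0\nabla(y_0y_1\cdots y_k)+\tilde O(d^{-\delta}).$$
Coordinates of $\theta$ that belong to no task change by $o(u)$.

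We compare $y$ with $Y(s_t/U)$, where
$$Y'=\psi_0\nabla(Y_0\cdots Y_k),\qquad Y(0)=\big(0,\ G_j|_{S_t}/\sqrt{\log m}\big).$$
Along this solution $Y_i^2=Y_i(0)^2+Y_0^2$ for $i\ge1$, and the product $Y_0\cdots Y_k$ is positive after time zero. Also
$$|Y_0|'=\psi_0\prod_{i\ge1}(Y_i(0)^2+Y_0^2)^{1/2}\ge\psi_0|Y_0|^k .$$
So $Y$ blows up at time $\tau_{jt}/U$, which is at most $C/L$ after $|Y_0|$ reaches $L/2$.

Up to the horizon, and while $|Y_0|\le2L$, we have $\int(1+|Y|)^{k-1}=O(\log L)$. Grönwall's inequality gives
$$|y-Y(s_t/U)|\le L^{C}\,\tilde O(d^{-\delta})=o(1).$$
In particular, the restrictions $|\theta|_\infty\le3Lu$ and $|Y_0|\le2L$ are never reached before escape. We conclude the following.

- Neuron $j$ can escape through $t$ only when $s_t\ge\tau_{jt}-CU/L$. So only contenders for $t$ can do so.
- A contender for $t$ has escaped through $t$ by the time $s_t$ reaches $\tau_{jt}$.
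- At escape, $b_t\theta^{S_t}\ge c(Lu)^{k+1}$.

**Step 4: After escape.** Fix a contender for $t$, and put $V=b_t\phi_t(\theta)$. Call the coordinates of $(b,\theta)$ other than $b_t$ and $\theta|_{S_t}$ its *outside* coordinates. We show by continuity that

- every outside coordinate has size at most $2c_0u$, and
- $V\ge u^{k+1}$ after escape.

While these hold, $\sum_{t'\ne t}|h_{t'}|\le CTu^{k+1}$. Before escape, $h_t=\tilde O(u^{k+1})$. Afterwards $h_t\ge0$, so it only shrinks the outside coordinates, because $c_{ti}>0$. Hence the size of an outside coordinate grows at rate at most $\frac54(2c_0u)^k+o(u^k)$. By Lemma A.2 and the choice of $c_0$, it stays below $(\frac32c_0+o(1))u$.

After escape, (2) gives
$$\dot V=\hat r_t\Big[(1-b_t^2)\frac{V^2}{b_t^2}+\big|b_t(I-\theta\theta^\top)\nabla\phi_t\big|^2\Big]+O\big(Tu^{k+1}V+\zeta\big).$$
The error term divided by $V$ has integral $O(Tu^2+\zeta u^{-2k})=o(1)$. So $V$ is within a factor $1+o(1)$ of a nondecreasing function. This closes the continuity argument.

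For $i\in S_t$, the $i$-th coordinate of the vector in the bracket is $V(1/\theta_i-c_{ti}\theta_i)$. One of $|b_t|$ and $|\theta_i|$, $i\in S_t$, is at most $(4V/3)^{1/(k+1)}$. So there is a constant $c_1>0$ such that the bracket is at least $cV^{2k/(k+1)}$ whenever $V\le c_1$. The neuron now passes through three stages.

1. After clock time $C(Lu)^{1-k}\le CU/L$, it satisfies $V\ge c_1/2$ from then on.
2. Then $\dot\rho/\rho\ge\hat r_tc_1/2$, up to a term with integral $o(1)$. After a further clock time $O(\log m)$, it satisfies $\rho\ge1$ from then on.
3. Then $K_t\ge\rho^2V^2\ge c$, so the clock advances by at most $1/c$ more.

Apply this to the neuron $j(t)$ that attains $\tau_t$. Throughout our interval,
$$s_t\le\tau_t+CU/L.\tag{5}$$

**Step 5: The leakage stays small.** Between jumps,
$$\tfrac12\tfrac{d}{d\tau}\ell^2=\Big\langle E,\sum_{j\text{ escaped}}D\Psi(v_j)v_j^\perp\Big\rangle .$$
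By (3), the part $-f^{\rm off}$ of $E$ contributes at most $-\|f^{\rm off}\|^2+C\|f^{\rm off}\|\ell^2\le C\ell^4$.

Consider a neuron that has escaped through $t$, and let $n=\sum_{i\notin S_t}\theta_i^2$. Its own task contributes
$$r_t\rho^2b_t\theta^{S_t}\Big[-(k-1)n\psi_t+(1-n)\sum_{i\notin S_t}\theta_i^2\psi_{t,i}-n\sum_{i\in S_t}\theta_i^2\psi_{t,i}\Big].$$
The bracket lies between $-Cn$ and $n(-\frac34+\frac12+\frac16)\le0$. Since $b_t\theta^{S_t}>0$ and $r_t\ge-C\zeta$, this contribution is at most $C\zeta\ell_j^2$.

Another task $t'$ contributes $O(\rho^2|b_{t'}\theta^{S_{t'}}|)$. By Step 4 this is $O(u^{k-1}|a_{t'}w_i|)$, for any one $i\in S_{t'}$. The blocks are disjoint, so these terms sum to $O(\ell_j^2/U)$. Altogether,
$$\tfrac d{d\tau}\ell^2\le C\,(1/U+\zeta+\ell^2)\,\ell^2 .$$
Since $\tau_H\le CU$, we get $\ell^2\le Cd^{-A}$. So our interval is all of $[0,\tau_H]$.

**Step 6: Conclusion.** No neuron escapes through $t$ before time $\tau_t-CU/L$. Until then $\hat r_t\ge1-C\zeta$, by (4). So $s_t(\tau_t)\ge\tau_t-CU/L$, and (5) gives $\int_{\tau_t}^{\tau_H}\hat r_t\le CU/L$.

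The function $\hat r_t$ is nonincreasing and $\tau_H-\tau_t\ge cU$, so $\hat r_t(\tau_H)=o(1)$. Every task therefore has error $o(1)$ at time $\tau_H$, and training stops before then.

For a clean task, every $j\ne j(t)$ has $\tau_{jt}\ge\tau_t+cU/\log^2m$. By (5) and Step 3, no such neuron escapes through $t$. Now (4) gives the first claim of (a), and it follows that $R_t\ge\|f_t\|^2-o(1)$ for clean tasks.

Finally, $\|f_t\|\le1+o(1)$ for all tasks. At the stopping time, $\frac1T\sum_t\|f_t\|^2\ge(1-\sqrt\varepsilon)^2$ by the triangle inequality. This proves the bound on $R(T)$. ∎

### A.3 Proof of Theorem 2.5(b)

Let $\Delta=kT/d\ge d^\delta$ and $\eta=d^{-\delta/3}$. For a neuron with initial direction $z=\theta(0)$, define
$$\pi_i=dz_i^2,\qquad q_t=\prod_{i\in S_t}\pi_i,\qquad \beta_t=\frac{d^{k/2}z^{S_t}}{\sqrt T},$$
$$n_i=\frac1\Delta\sum_{t:\,i\in S_t}\frac{q_t}{\pi_i},\qquad M_{il}=\frac1\Delta\sum_{t:\,i,l\in S_t}\frac{q_t}{\pi_i}\quad(l\neq i),\qquad M_{ii}=0.$$
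Row $i$ of $M$ sums to $(k-1)n_i$, and $\sum_{t:\,i\in S_t}\beta_t^2=kz_i^2n_i$.

**Lemma A.3.** *With probability $1-o(1)$, every neuron satisfies $\max_i\pi_i=\tilde O(1)$, $\max_i|n_i-1|\le\eta$ and*
$$M=\frac{k-1}d\,\mathbf 1\pi^\top+M_0,\qquad\|M_0\|_{\rm op}\le\eta .$$
*Moreover, $\frac1m\sum_jd^k(z_j^S)^2=1+O(\eta)$ for every set $S$ of size $k$.*

*Proof.* The bound on $\pi_i$ is a Gaussian tail bound. Condition on $z$, and note that the $\pi_i$ average to $1$.

Each complete ordering in Definition 2.1 contributes an independent matrix to $\Delta M$. This matrix is block diagonal after permuting the indices, so its norm is $\tilde O(1)$. Two given indices share a block with probability $(k-1)/(d-1)$. So the expected $(i,l)$ entry is $(1+\tilde O(1/d))(k-1)\pi_l/d$ for $l\ne i$. An incomplete last ordering contributes norm $\tilde O(1)$.

Matrix Hoeffding now gives $\|M_0\|_{\rm op}=\tilde O(\Delta^{-1/2}+1/d)$, with failure probability $o(1/m)$. The scalar version of this argument bounds $n_i$. The last claim follows from Chebyshev's inequality and a union bound, since $d^k(z^S)^2$ has mean $1+O(1/d)$ and bounded variance. ∎

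In particular, $\sum_t\beta_t^2=1+O(\eta)$.

We first study the *diagonal flow*, which is gradient flow on $\frac12\sum_tr_t^2$ from the same initialization. It obeys (2) exactly. Steps 2 and 3 show that the true flow follows it.

**Step 1: In the diagonal flow, all neurons grow together.** Put
$$\gamma=\psi_0\sqrt T\,d^{-k/2},\qquad \bar F(s)=\frac{m\alpha^2\psi_0}{d^{k/2}\sqrt T}\,\sinh s\cosh s,\qquad \bar r=1-\bar F .$$
Define a new time $s$ by $\dot s=\gamma\bar r$ and $s(0)=0$. Primes denote derivatives in $s$. We stop at the value $s_1$ where $\bar r=\sqrt\varepsilon/2$. Then $s_1=O(\log d)$, and the corresponding training time is $\tau_1=O(\gamma^{-1}\log d)$. Also $\bar F(s)\le e^{-2(s_1-s)}$.

Write each neuron as
$$\theta_i=z_i(1+\xi_i),\qquad b_t=\tanh s\cdot\beta_t(1+y_t),\qquad \rho=\alpha\cosh s\cdot e^{\kappa}.$$
Initially $\xi=0$ and $\kappa=0$, and $y_t$ extends continuously to $y_t(0)=O(\eta)$.

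Let $X(s)$ be the largest value of $|\xi_i|$, $|y_t|$ and $|\kappa|$ over all neurons, indices and times up to $s$. We claim that $X(s_1)=\tilde O(\eta)$. By continuity we may assume $X\le\sqrt\eta$, so quadratic terms are $O(\eta)$. Put $\omega=\eta+\bar FX$, which is nondecreasing.

*Linearization.* Lemmas A.1 and A.3 give $F_t=\bar F\,(1+O(\eta+X))$. So $r_t=\bar r\,(1+O(\omega))$, and
$$r_t\phi_t=\gamma\bar r\,\beta_t\Big(1+\sum_{l\in S_t}\xi_l+O(\omega)\Big).$$
Since $|\theta|=|z|=1$, we have $\sum_iz_i^2\xi_i=O(\eta)$. With $\hat y=\sum_t\beta_t^2y_t$, it follows that
$$h=\gamma\bar r\tanh s\,\big(1+\hat y+O(\omega)\big).$$
The equation for $b_t$ in (2) becomes
$$y_t'=\coth s\,\Big(\sum_{l\in S_t}\xi_l-y_t+O(\omega)\Big)-\tanh s\cdot\hat y .$$
Summing with weights $\beta_t^2$ gives $(\hat y\sinh s\cosh s)'=O(\omega)\cosh^2s$. Since $\int_0^s\cosh^2\le\sinh s\cosh s$, we get $\hat y=O(\omega)$. Therefore
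$$\kappa'=O(\omega),\qquad y_t'=\coth s\,\Big(\sum_{l\in S_t}\xi_l-y_t+O(\omega)\Big).\tag{6}$$

By Lemma A.1, $c_{ti}=k+O(\eta)$ when $i\notin S_t$. The tasks that contain $i$ account for a fraction $O(z_i^2)$ of $h$. So the last equation of (2) reads
$$\frac{\dot\theta_i}{\theta_i}=\frac1{\theta_i^2}\sum_{t:\,i\in S_t}h_t-(k+O(\eta))\,h .$$
Define $\bar y_i=\frac1\Delta\sum_{t:\,i\in S_t}(q_t/\pi_i)\,y_t$. Expand the last display, and average (6) with these same weights. Since $M\xi=M_0\xi+O(\eta)$ in each coordinate, we obtain
$$\xi'=k\tanh s\,\big(\bar y-\xi+M_0\xi+O(\omega)\big),\qquad \bar y'=\coth s\,\big(\xi-\bar y+M_0\xi+O(\omega)\big).\tag{7}$$
The errors here are in the sup norm.

*Mixing.* A direct use of Grönwall's inequality on (7) would lose a large power of $d$. We use instead that a bounded power of $M_0$ is small in the sup norm.

Suppose that a bounded scalar pair solves
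$$\xi'=k\tanh s\,(\bar y-\xi+e_1),\qquad \bar y'=\coth s\,(\xi-\bar y+e_2),$$
with $|e_1|,|e_2|\le e$ on $[0,s]$. The integrating factor $\sinh s\cosh^ks$ gives $|\bar y-\xi|\le e$, and hence $|\xi'|\le2ke$.

Multiply (7) by $M_0^n$ and apply this fact to each coordinate. The matrix $M_0$ has norm at most $3k$ on $\ell_\infty$. With $X_n(s)=\sup_{[0,s]}|M_0^n\xi|_\infty$, we get for each fixed $n$
$$X_n(s)\le C\int_0^s(X_{n+1}+\omega).$$
For $N=\lceil3/(2\delta)\rceil+1$, Lemma A.3 gives $X_N\le\sqrt d\,\eta^N\le\eta$. Iterating from $N$ down to $0$,
$$X_0(s)\le C\int_0^s(1+s-s')^N\omega(s')\,ds'.$$

By (6), $|\kappa|\le C\int_0^s\omega$, and
$$|y_t(s)|\le\frac1{\sinh s}\int_0^s\cosh s'\,(kX_0+C\omega)\,ds'\le kX_0(s)+C\eta+C\int_0^s\omega .$$
The last inequality uses $\omega\le2\eta$ on $[0,1]$. Combining these bounds,
$$X(s)\le C(1+s_1)^{N+1}\eta+C\int_0^s(1+s_1-s')^Ne^{-2(s_1-s')}X(s')\,ds'.$$
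The kernel has bounded integral. Grönwall's inequality gives $X(s_1)=\tilde O(\eta)$, as claimed.

Hence $r_t=\bar r+o(1)$ for all $t$, and $\rho_j=(1+o(1))\,\alpha\cosh s$ for all $j$. In particular $\rho_j^2\le Cd^k/m$ up to time $\tau_1$.

**Step 2: The remaining Fourier coefficients cancel.** From now on, tildes mark quantities of the diagonal flow.

For a sign vector $e\in\{\pm1\}^d$, consider the map $w_i\mapsto e_iw_i$, $a_t\mapsto e^{S_t}a_t$, applied to one neuron. It is an isometry that preserves every $r_t$, so it commutes with the diagonal flow.

Condition on the tasks and on all $|z_{ji}|$. These determine the event of Lemma A.3. The trajectories $\tilde v_j$ are then fixed trajectories, transformed by independent uniform sign vectors. Averaging $e^{S_t}\phi(e_1\theta_1,\dots,e_d\theta_d)$ over $e$ leaves exactly $\phi_t(\theta)\chi_t$. So the processes $P\Psi(\tilde v_j)$ are independent and centered.

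These processes start at zero. By (1), their time derivatives have norm at most $C\tilde\rho_j^2\sqrt T$. Therefore
$$\mathbb E\sup_{\tau\le\tau_1}\|\tilde f^{\rm off}\|\le\int_0^{\tau_1}C\sqrt T\Big(\sum_j\tilde\rho_j^4\Big)^{1/2}d\tau\le\frac{d^C}{\sqrt m}.$$
By Markov's inequality, $\sup\|\tilde f^{\rm off}\|\le d^C/\sqrt m$ with probability $1-o(1)$, after increasing $C$.

**Step 3: The true flow follows the diagonal flow.** Let $\tilde E=(\tilde r_t\chi_t)_t$. We first show that the function $v\mapsto\langle\tilde E,\Psi(v)\rangle$ has Hessian of norm $O(\gamma)$ at each $\tilde v_j$.

Define $W_{il}=\sum_{t:\,i,l\in S_t}\beta_t^2/|z_iz_l|$. Then $W_{ii}=kn_i$, and $W_{il}=k\sqrt{\pi_i/\pi_l}\,M_{il}$ for $i\neq l$. So $W$ is symmetric, and it is similar to a nonnegative matrix with row sums $k^2n_i$. Hence $\|W\|_{\rm op}\le2k^2$.

Let $J$ be the Jacobian of the map $\theta\mapsto(\theta^{S_t})_t$. By Step 1, at a neuron of the diagonal flow this map has a value of norm $O(\gamma)$, and entrywise
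$$|J^\top J|\le C\gamma^2W,\qquad\Big|\sum_tr_tb_t\psi_t\nabla^2\theta^{S_t}\Big|\le C\gamma W .$$
Each $\psi_t$ is bounded together with its gradient and Hessian. By the product rule and Cauchy–Schwarz, the function $\sum_tr_tb_t\theta^{S_t}\psi_t(\theta)$ and its first two derivatives in $(b,\theta)$ are $O(\gamma)$. The chain rule and homogeneity give the Hessian bound.

Put $D_j=v_j-\tilde v_j$ and $|D|^2=\sum_j|D_j|^2$. We work while every $|D_j|\le\alpha d^{-k}$. By (1), the Hessian changes by at most $C\sqrt Td^{-k}\le C\gamma$ between $\tilde v_j$ and $v_j$. Since $E=\tilde E-(f-\tilde f)-\tilde f^{\rm off}$,
$$\dot D_j=O(\gamma|D_j|)-D\Psi(v_j)^*\big(f-\tilde f+\tilde f^{\rm off}\big).\tag{8}$$

Let $I=\sum_jD\Psi(v_j)D_j$. Then $\|I\|\le C\sqrt\mu\,|D|$ and $f-\tilde f=I+O(|D|^2)$. Take the inner product of (8) with $D_j$, sum over $j$, and drop the term $-\|I\|^2$. This gives
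$$\tfrac d{d\tau}|D|\le C\gamma|D|+C\sqrt\mu\,\big(|D|^2+\|\tilde f^{\rm off}\|\big).$$
Here $\sqrt\mu\,|D|\le Cd^{-k/2}\le C\gamma$, and $\gamma\tau_1=O(\log d)$. By Grönwall's inequality, both $|D|$ and $\|f-\tilde f\|$ are at most $d^C/\sqrt m$.

Substitute this into (8) and use $\rho_j\le\alpha d^C$. A second application of Grönwall's inequality gives $|D_j|\le\alpha d^C/\sqrt m$. The constant $C$ does not depend on $B$. So for large $B$ we have
$$|D_j|\le\alpha m^{-1/3}\ll\alpha d^{-k}\tag{9}$$
up to time $\tau_1$.

**Step 4: Conclusion.** Every task has error $\bar r^2+o(1)$, uniformly up to time $\tau_1$. So training stops before $\tau_1$, when $\bar r=\sqrt\varepsilon+o(1)$. At that time $\bar F=\Theta(1)$ and $\tanh s=1-o(1)$, and
$$\rho_j^2=(1+o(1))\,\alpha^2\cosh^2s=\Theta\big(d^{k/2}\sqrt T/m\big).$$
Also $\|\phi(\theta_j)\|=\Theta(1)$, because $\sum_{|S|=k}(\theta_j^S)^2=1/k!-o(1)$. By Lemma A.3, $\sum_j\beta_{jt}^2=(1+o(1))\,m/T$. Step 1 and (9) now give
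$$R_t=\Theta\Big(\frac{d^kT}{m^2}\cdot\frac mT\Big)=\Theta(d^k/m).\qquad∎$$

### A.4 Proof of Corollary 2.7

**Few tasks.** Consider a clean task $t$. Under each kind of damage, the neurons other than $j(t)$ contribute $o(1)$ to its output in mean square. Deleting $j(t)$ leaves error $1-o(1)$. So does deleting one of its weights in $S_t$, since the coefficient $\theta^{S_t}\psi_t$ then vanishes. This proves the first two rows.

Deleting all the neurons $j(t)$ proves the last row. The $o(T)$ tasks that are not clean keep bounded error. Indeed, the neurons that escaped through such a task have positive coefficients on $\chi_t$ with sum at most $1+o(1)$, and the bounds (4) hold for every subset of the neurons.

For weight noise, let $\theta'$ be the damaged direction of $j(t)$, and fix $i\in S_t$. With probability $1-o(1)$ we have $|\theta'|^2\le2$ and $\sum_{l\notin S_t}(\theta_l')^2\ge\nu^2/2$. By Lemma A.1, the squared coefficients of $\phi(\theta')$ at the sets $(S_t\setminus i)\cup l$ then sum to at least $c\nu^2$ times its squared coefficient at $S_t$. So every multiple of $\phi(\theta')$ has squared distance at least $c\nu^2/(1+c\nu^2)$ from $\chi_t$.

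**Many tasks.** The first row follows from Proposition 2.4.

We treat the next two rows together, taking $\nu=0$ or $p=0$. The damage is independent across neurons, so it adds variance $O(\sum_ja_{jt}^2\rho_j^2)=o(1)$. The mean output is that of a network with the averaged unit $\phi^*(\theta)=\mathbb E\,\phi(\theta')$. This unit has bounded first derivative and the same sign symmetry as $\phi$. By the argument of Step 2 and by (9), the mean output for task $t$ is within $o(1)$ of a multiple of $\chi_t$.

For fixed $x$, weight noise adds $\nu Z$ to the preactivation. So when $|\theta|_\infty=o(1)$, the proof of Lemma A.1 shows that the coefficient of $\phi^*(\theta)$ at $S_t$ is
$$(1-p)^k\,\theta^{S_t}\,(\psi^*+o(1)),\qquad \psi^*=\mathbb E\,\sigma^{(k)}\big(\sqrt{1-p+\nu^2}\,Z\big)\ge\tfrac12 .$$
In the diagonal flow all the terms of $F_t$ are positive. So multiplying the outputs by $\psi_0/((1-p)^k\psi^*)$ restores each $f_t$ up to $o(1)$.

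For the last row, apply the argument of Step 2 to the operator $\sum_j\phi(\tilde\theta_j)\otimes\phi(\tilde\theta_j)$. It stays within $d^C\sqrt m$ of its sign average in Hilbert–Schmidt norm, and that average is diagonal in the Fourier basis.

By the first identity in the proof of Lemma A.1, the coefficient of $\phi(\theta)$ at any set containing a $k$-set $S$ is $O(|\theta^S|)$. By Lemma A.3 and Step 1, the diagonal entries are therefore $O(md^{-k})$. Together with (9), this gives
$$\Big\|\sum_jg_j\phi(\theta_j)\Big\|^2\le Cmd^{-k}|g|^2\qquad\text{for all }g\in\mathbb R^m .$$
Take $g_j=a_{jt}\rho_j$ on the deleted neurons and $g_j=0$ elsewhere, and average over $t$. The mean squared change of the outputs is at most
$$Cmd^{-k}\cdot\frac{\beta m\max_j\rho_j^4}{T}=O(\beta).\qquad∎$$

## B Limitations

The theorem concerns population gradient flow with smooth normalized units, zero initial heads, and low degrees removed. We have not optimized the width exponent $B$, and we do not treat the window $T=d^{1\pm o(1)}$. The proof of (b) relies on the sign symmetry of parities, so it does not cover the Gaussian task vectors of [1].

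The result does not explain every experiment in [1]. Two disjoint parities give no reserve in our model, and we make no claim about magnitude pruning of individual weights. Nothing here is evidence about biological brains.
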